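# Sharp convergence rates and thresholds for a hybrid conjugate gradient method under the Łojasiewicz inequality

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kaelo, Mtagulwa and Thuto proved that their hybrid conjugate gradient method satisfies $\liminf\|g_k\|=0$ under the strong Wolfe conditions, if the level set is bounded and the gradient is Lipschitz continuous. We strengthen this theorem without changing the method. Under the same hypotheses, gradients of norm at most $\varepsilon$ eventually recur every $O(1/\varepsilon)$ iterations. If the objective also satisfies the Łojasiewicz inequality with exponent $\theta$, convergence is R-linear for $\theta=1/2$. For $1/2<\theta<1$, the mean gradient norm over iterations $k,\dots,2k-1$ is $O(k^{-\theta/(4\theta-2)})$, and this order is attained. The whole sequence converges to a stationary point if $\theta<2/3$. The threshold rises to $3/4$ if the Hessian is Hölder continuous with exponent $1/2$, and disappears in two variables. In three variables, $\limsup\|g_k\|$ can be positive at either threshold.

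**Keywords** Unconstrained optimization · Global convergence · Wolfe conditions · Powell restart · Łojasiewicz inequality

**Mathematics Subject Classification** 90C30 · 65K05 · 90C26

## 1 Introduction

Let $f:\mathbb R^n\to\mathbb R$ be continuously differentiable, with gradient $g$. Conjugate gradient methods for minimizing $f$ take steps

$$x_{k+1}=x_k+\alpha_kd_k,$$

where $d_k$ combines $g_k=g(x_k)$ with the previous direction. Given $0<\delta<\sigma<1$, a step size $\alpha_k>0$ satisfies the weak Wolfe conditions if

$$f(x_{k+1})\le f(x_k)+\delta\alpha_kg_k^Td_k,\qquad g_{k+1}^Td_k\ge\sigma g_k^Td_k. \tag{1}$$

It satisfies the strong Wolfe conditions if, in addition,

$$|g_{k+1}^Td_k|\le\sigma|g_k^Td_k|. \tag{2}$$

The usual conclusion of a global convergence theorem for these methods is

$$\liminf_{k\to\infty}\|g_k\|=0. \tag{3}$$

Al-Baali [2] obtained (3) for the Fletcher–Reeves method, Dai and Yuan [7] for their method, and Jian et al. [11] for a hybrid method. Building on [11], Kaelo, Mtagulwa and Thuto [12] introduced the hybrid studied here, called PKT. Their Theorem 3.1 gives (3) for strong Wolfe steps, a bounded level set and a Lipschitz gradient. It does not say how often the gradient is small, whether the iterates converge, or how fast.

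Stronger conclusions are known in other settings. Chan–Renous-Legoubin and Royer [5], Neumaier et al. [15] and Mohammad et al. [14] proved complexity bounds for methods with specially designed restart conditions. The method in [15] also converges linearly to strong local minimizers. Das Gupta et al. [8] derived rates for classical methods with exact line search on strongly convex functions.

For nonconvex functions, Absil et al. [1] showed that the Łojasiewicz inequality yields convergence of bounded iterates under Wolfe steps. They require the angle between $d_k$ and $-g_k$ to stay away from $\pi/2$. Attouch and Bolte [3] derived rates for the proximal algorithm from the Łojasiewicz exponent.

The PKT method need not satisfy the angle condition, and its behaviour turns out to depend on the exponent $\theta$. Keeping the hypotheses of [12], we prove the following.

* Every $N+1$ consecutive iterates contain one with gradient norm at most $LD/N+o(1)$. Here $L$ is the Lipschitz constant and $D$ is the diameter of the level set (Theorem 3.1). This implies (3).
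* Under the Łojasiewicz inequality, which holds for all real analytic functions, we obtain rates for every $\theta\in[1/2,1)$, and convergence of the whole sequence for $\theta<2/3$. Weak Wolfe steps suffice (Theorem 3.2).
* The whole sequence also converges if $\theta<(2+2\mu)/(3+2\mu)$ and the Hessian is locally $\mu$-Hölder with $0<\mu\le1/2$. For $n=2$ it converges for every $\theta<1$ (Theorem 3.3).
* For $n\ge3$, none of the sublinear rates in Theorem 3.2 and none of these thresholds can be improved (Theorems 4.1 and 4.2).

Section 2 recalls the method and Sect. 3 contains the convergence analysis. The worst-case examples are built in Sect. 4, and Sect. 5 concludes.

## 2 The hybrid conjugate gradient method

With $y_{k-1}=g_k-g_{k-1}$, the coefficient of [12] is

$$\beta_k=\begin{cases}\dfrac{\|g_k\|^2-g_k^Tg_{k-1}}{\max\{d_{k-1}^Ty_{k-1},-g_{k-1}^Td_{k-1}\}},&\text{if }0<g_k^Tg_{k-1}<\|g_k\|^2,\\[3mm]\dfrac{\|g_k\|^2}{\max\{d_{k-1}^Ty_{k-1},-g_{k-1}^Td_{k-1}\}},&\text{otherwise.}\end{cases} \tag{4}$$

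We call $k$ a *restart* if $k=0$ or if Powell's test [16] is met, that is,

$$|g_k^Tg_{k-1}|\ge0.2\|g_k\|^2. \tag{5}$$

The direction is

$$d_k=\begin{cases}-g_k,&\text{if $k$ is a restart},\\-g_k+\beta_k\left(I-\dfrac{g_kg_k^T}{\|g_k\|^2}\right)d_{k-1},&\text{otherwise.}\end{cases} \tag{6}$$

**Algorithm 1** (PKT method [12])

1. Choose $x_0\in\mathbb R^n$ and $0<\delta<\sigma<1$, and set $k=0$.
2. If $g_k=0$, stop. Otherwise form $d_k$ from (4)–(6).
3. Find a Wolfe step $\alpha_k$ and set $x_{k+1}=x_k+\alpha_kd_k$.
4. Increase $k$ by one and return to step 2.

We consider runs that do not stop. The steps always satisfy (1), and we say explicitly when (2) is needed.

## 3 Global convergence of the method

The first two assumptions are those of [12], and they are in force throughout this section.

**Assumption 3.1** The set $X=\{x:f(x)\le f(x_0)\}$ is bounded. Its diameter is denoted by $D$.

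**Assumption 3.2** There is $L>0$ such that $\|g(x)-g(y)\|\le L\|x-y\|$ for all $x,y$ in a neighbourhood of $X$.

The third assumption is used only where stated.

**Assumption 3.3** There is $\theta\in[1/2,1)$ such that each stationary point $\bar x\in X$ has a neighbourhood on which, for some $c>0$,

$$\|g(x)\|\ge c\,|f(x)-f(\bar x)|^\theta. \tag{7}$$

Inequality (7) remains true locally when $\theta$ is increased. Łojasiewicz [13] proved that a real analytic function satisfies (7) near each stationary point with some exponent below one. By compactness of $X$, every such function satisfies Assumption 3.3 for some $\theta$.

Let $f_*=\lim f(x_k)$. We write

$$\gamma_k=\|g_k\|,\quad \ell_k=\|x_{k+1}-x_k\|,\quad e_k=f(x_k)-f_*,\quad \Delta_k=e_k-e_{k+1},$$

$$v_k=d_k/\gamma_k^2,\qquad T_k=\|v_k\|,\qquad u_k=v_k/T_k.$$

The letters $c$ and $C$ denote positive constants that do not depend on $k$ and may change from line to line.

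The recursion in (10) below is inequality (17) of [12], which goes back to [7]. For an earlier convergence analysis involving Powell's test, see [6].

**Lemma 3.1** *For all $k$ we have $g_k^Tv_k=-1$, $T_k\ge1/\gamma_k$ and*

$$\Delta_k\ge\delta\ell_k/T_k. \tag{8}$$

*If $k$ is a restart, then*

$$T_k=1/\gamma_k,\qquad L\ell_k\ge(1-\sigma)\gamma_k. \tag{9}$$

*If $k$ is not a restart, then*

$$T_k^2\le T_{k-1}^2+\gamma_k^{-2},\qquad L^2\ell_{k-1}^2\ge\gamma_{k-1}^2+0.6\gamma_k^2, \tag{10}$$

*and under the strong Wolfe conditions also*

$$\|u_k-u_{k-1}\|\le\frac4{\gamma_kT_k},\qquad T_{k-1}\le8T_k. \tag{11}$$

*Proof* Formula (6) gives $g_k^Td_k=-\gamma_k^2$, which yields the first two claims. Since $\alpha_k\gamma_k^2=\ell_k/T_k$, the first condition in (1) is (8). At a restart, the second condition gives $-y_k^Tg_k\ge(1-\sigma)\gamma_k^2$, and (9) follows.

Suppose that $k$ is not a restart, and put $\rho=\beta_k\gamma_{k-1}^2/\gamma_k^2$. The numerator in (4) lies in $(0.8\gamma_k^2,\gamma_k^2]$ and the denominator is at least $\gamma_{k-1}^2$. Hence $0<\rho\le1$. The two terms in

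$$v_k=-\frac{g_k}{\gamma_k^2}+\rho\left(I-\frac{g_kg_k^T}{\gamma_k^2}\right)v_{k-1} \tag{12}$$

are orthogonal, which proves the first part of (10). The second part follows by expanding $\|y_{k-1}\|^2$ and using the failure of (5).

Under (2), the denominator in (4) is at most $2\gamma_{k-1}^2$, so $\rho\ge0.4$. Moreover $|g_k^Tv_{k-1}|\le\sigma$, so (12) gives $\|v_k-\rho v_{k-1}\|\le2/\gamma_k$. Therefore

$$\|u_k-u_{k-1}\|\le\frac{2\|v_k-\rho v_{k-1}\|}{\|v_k\|}\le\frac4{\gamma_kT_k},\qquad 0.4\,T_{k-1}\le T_k+\frac2{\gamma_k}\le3T_k. \qquad\square$$

In particular, (9) and (10) give

$$\gamma_k\le C(\ell_{k-1}+\ell_k),\qquad k\ge1. \tag{13}$$

The next lemma is a sequential form of the uniform Łojasiewicz inequality (compare [4]).

**Lemma 3.2** *Under Assumption 3.3, there is $a>0$ such that $\gamma_k\ge ae_k^\theta$ for all $k$.*

*Proof* Each ratio $\gamma_k/e_k^\theta$ is positive. If their infimum were zero, they would tend to zero along a subsequence on which $x_k\to\bar x\in X$. Then $g(\bar x)=0$ and $f(\bar x)=f_*$, contradicting (7). $\square$

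To measure smoothness, write $\nu\ge1$ as $\nu=j+\mu$, with an integer $j\ge0$ and $0<\mu\le1$. We say that $f\in\mathcal C_\nu$ if $f$ has derivatives of order $j+1$ on $\mathbb R^n$ and they are locally $\mu$-Hölder. Thus $\mathcal C_1$ means a locally Lipschitz gradient, and $\mathcal C_{1+\mu}$ means a locally $\mu$-Hölder Hessian.

The following estimate takes the place of the angle condition.

**Lemma 3.3** *Under Assumption 3.3, we have $T_k\le Ce_k^{-q}$ for all $k$ in each of the following cases:*

*(a) $q=3\theta-1$;*

*(b) $q=\max\{2\theta-\frac12,\ (2+\frac1\nu)\theta-1\}$, if (2) holds and $f\in\mathcal C_\nu$ with $1<\nu\le2$;*

*(c) $q=\theta$, if (2) holds and $n=2$.*

*Proof* For (a) and (b), split the indices into the finite intervals $\{k:E/2<e_k\le E\}$, where $E=2^{-i}e_0$ and $i\ge0$. Fix a nonempty interval, with first index $k_0$. On it we have $\gamma_k\ge\Gamma:=a(E/2)^\theta$ and $\sum\Delta_k\le E$.

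Let $S=T_b$ be the largest $T_k$ on the interval. Let $r$ be the last index in $[k_0,b]$ that is a restart or equals $k_0$. By (10),

$$S^2\le T_r^2+\sum_{k=r+1}^b\gamma_k^{-2}. \tag{14}$$

It suffices to prove

$$S\le T_r+CE^{-q}, \tag{15}$$

with $C$ independent of the interval. Indeed, $T_r\le T_{k_0-1}+1/\Gamma$, where $T_{-1}=0$, and $1/\Gamma\le CE^{-q}$ because $q\ge\theta$. So $S$ exceeds the maximum on the preceding nonempty interval by at most $CE^{-q}$. Summing a geometric series gives $T_k\le S\le CE^{-q}\le Ce_k^{-q}$.

We shall use that $S^2\le A^2+BS$, with $A,B\ge0$, implies $S\le A+B$.

(a) For $r<k\le b$, inequalities (8) and (10) give $\Delta_{k-1}\ge\delta\Gamma/(LS)$. Hence $b-r\le LES/(\delta\Gamma)$. Now (14) yields $S\le T_r+LE/(\delta\Gamma^3)$, which is (15).

(b) Put $\mu=\nu-1$. On the convex hull of $X$, let $M$ bound both the norm of the Hessian and its $\mu$-Hölder constant. Call an index $k$ with $r<k<b$ *regular* if $\gamma_{k+1}\le2\gamma_k$. For such $k$, neither $k$ nor $k+1$ is a restart, so

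$$g_k^Ty_{k-1}\ge0.8\gamma_k^2,\qquad -g_k^Ty_k\ge\gamma_k^2-0.2\gamma_{k+1}^2\ge0.2\gamma_k^2.$$

Let $\ell=\max\{\ell_{k-1},\ell_k\}$. For $j=k-1$ and $j=k$ we have $\|y_j/\ell_j-\nabla^2f(x_k)u_j\|\le M\ell^\mu$. Together with (11), this gives

$$\frac{\gamma_k}{\ell}\le\frac{g_k^T}{\gamma_k}\left(\frac{y_{k-1}}{\ell_{k-1}}-\frac{y_k}{\ell_k}\right)\le\frac{4M}{\gamma_kT_k}+2M\ell^\mu.$$

Hence $\ell\ge c\min\{\gamma_k^2T_k,\gamma_k^{1/\nu}\}$. By (8) and (11),

$$\Delta_{k-1}+\Delta_k\ge\frac{\delta\ell}{8T_k}\ge c\min\{\Gamma^2,\ \Gamma^{1/\nu}/S\}.$$

The number $R$ of regular indices is therefore at most $CE(\Gamma^{-2}+S\Gamma^{-1/\nu})$.

Cut the range $r+1,\dots,b$ after each regular index. This leaves at most $R+1$ pieces, and within each piece $\gamma_k$ more than doubles at every step. The sum in (14) is thus at most $\frac43(R+1)\Gamma^{-2}$. Consequently,

$$S\le T_r+C\left(\Gamma^{-1}+E^{1/2}\Gamma^{-2}+E\Gamma^{-2-1/\nu}\right),$$

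which gives (15).

(c) Suppose that $r$ is not a restart and $\gamma_r\le2\gamma_{r-1}$. The unit vectors $g_{r-1}/\gamma_{r-1}$ and $g_r/\gamma_r$ have inner product at most $0.4$ in modulus. They form a basis of $\mathbb R^2$ whose Gram matrix has eigenvalues at least $0.6$. By (2),

$$0.6\,T_{r-1}^2\le\frac{(g_{r-1}^Tv_{r-1})^2}{\gamma_{r-1}^2}+\frac{(g_r^Tv_{r-1})^2}{\gamma_r^2}\le\frac5{\gamma_r^2}.$$

Thus $T_r^2\le10\gamma_r^{-2}$ by (10), and this bound also holds at restarts.

Given $k$, let $r\le k$ be the last index that is a restart or satisfies $\gamma_r\le2\gamma_{r-1}$. From $r$ to $k$ the gradient norms more than double at every step. Hence $T_k^2\le11\gamma_r^{-2}\le11a^{-2}e_k^{-2\theta}$. $\square$

Our first theorem uses only the hypotheses of [12]. Letting $N\to\infty$ in it recovers (3).

**Theorem 3.1** *Let Assumptions 3.1 and 3.2 hold, and let Algorithm 1 use strong Wolfe steps. Then, for every integer $N\ge1$,*

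$$\limsup_{k\to\infty}\ \min_{k\le j\le k+N}\|g_j\|\le\frac{LD}N.$$

*Proof* Suppose that $\gamma_k,\dots,\gamma_{k+N}\ge\varepsilon>0$ for infinitely many $k$, and let $k\to\infty$ through these values. A restart $j$ in this window would give $\Delta_j\ge\delta(1-\sigma)\varepsilon^2/L$ by (8) and (9). Since $\Delta_j\to0$, the window eventually contains no restart.

For $k\le j<k+N$, inequality (10) then gives $\ell_j\ge\varepsilon/L$, and so $T_j\to\infty$ by (8). It follows from (11) that $\|u_j-u_k\|\to0$. Hence

$$D\ge u_k^T(x_{k+N}-x_k)=\sum_{j=k}^{k+N-1}\ell_j\,u_k^Tu_j\ge(1-o(1))\frac{N\varepsilon}L,$$

and $\varepsilon\le LD/N$. $\square$

We now come to the main result.

**Theorem 3.2** *Let Assumptions 3.1–3.3 hold, and let Algorithm 1 use weak Wolfe steps.*

*(i) If $\theta=1/2$, then $x_k$ converges to a stationary point $x^*$, and $e_k$, $\|g_k\|$ and $\|x_k-x^*\|$ tend to zero R-linearly.*

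*(ii) If $1/2<\theta<1$, then*

$$e_k=O\big(k^{-1/(4\theta-2)}\big),\qquad \frac1k\sum_{j=k}^{2k-1}\big(\|g_j\|+\ell_j\big)=O\big(k^{-\theta/(4\theta-2)}\big). \tag{16}$$

*In particular, for each $\varepsilon>0$, only $o(\sqrt k)$ of the first $k$ gradients have norm at least $\varepsilon$.*

*(iii) If $1/2<\theta<2/3$, then $\sum_k(\|g_k\|+\ell_k)<\infty$, and $x_k$ converges to a stationary point $x^*$ with*

$$\|x_k-x^*\|=O\big(k^{-(2-3\theta)/(4\theta-2)}\big). \tag{17}$$

*Proof* For every $k$, some $j\in\{k,k+1\}$ satisfies $L\ell_j\ge(1-\sigma)\gamma_j$. Indeed, we take $j=k+1$ if $k+1$ is a restart, and $j=k$ otherwise. By (8) and Lemmas 3.2 and 3.3(a),

$$e_k-e_{k+2}\ge\Delta_j\ge c\,e_j^{4\theta-1}\ge c\,e_{k+2}^{4\theta-1}. \tag{18}$$

As usual in Łojasiewicz arguments [1, 3], we also use that, for $0<q<1$,

$$\sum_{j\ge k}\Delta_je_j^{-q}\le\int_0^{e_k}t^{-q}\,dt=\frac{e_k^{1-q}}{1-q}. \tag{19}$$

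(i) Here (18) gives $e_{k+2}\le e_k/(1+c)$. By (8), Lemma 3.3(a) and (19), we have $\sum_{j\ge k}\ell_j\le Ce_k^{1/2}$. The claims follow from this bound and (13).

(ii) Put $s=4\theta-2>0$. If $e_{k+2}\le e_k/2$, then $e_{k+2}^{-s}-e_k^{-s}\ge(2^s-1)e_0^{-s}$. Otherwise (18) gives

$$e_{k+2}^{-s}-e_k^{-s}\ge s(e_k-e_{k+2})e_k^{-s-1}\ge sc\,2^{-s-1}.$$

So $e_k^{-s}$ grows at least linearly, which is the first part of (16).

Next, (9), (10) and Lemma 3.2 give $T_j\le a^{-1}\sqrt{j+1}\,e_j^{-\theta}$. By (13), (8) and (19),

$$\sum_{j=k}^{2k-1}(\gamma_j+\ell_j)\le C\sum_{j=k-1}^{2k-1}T_j\Delta_j\le C\sqrt k\,e_{k-1}^{1-\theta}\le Ck^{(3\theta-2)/(4\theta-2)}. \tag{20}$$

This is the second part of (16). The last exponent in (20) is less than $1/2$. Summing over powers of two therefore gives $\sum_{j<k}\gamma_j=o(\sqrt k)$, which proves the counting statement.

(iii) The last exponent in (20) is now negative. Apply (20) to $k,2k,4k,\dots$ and add the results. $\square$

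The linear case is generic, even without second derivatives.

**Corollary 3.1** *Let $f\in\mathcal C_1$ and $f_b(x)=f(x)-b^Tx$. For Lebesgue almost every $b\in\mathbb R^n$, every run of Algorithm 1 on $f_b$ with weak Wolfe steps and a bounded initial level set terminates or converges R-linearly to a stationary point.*

*Proof* A locally Lipschitz map $g:\mathbb R^n\to\mathbb R^n$ is differentiable almost everywhere and maps null sets to null sets. By the area formula, it also maps $\{\det Dg=0\}$ to a null set [10]. So, for almost every $b$, the derivative $Dg(\bar x)$ exists and is invertible whenever $g(\bar x)=b$.

Near such a point, $\|g(x)-b\|\ge c\|x-\bar x\|$ and $|f_b(x)-f_b(\bar x)|\le C\|x-\bar x\|^2$. Hence (7) holds for $f_b$ with $\theta=1/2$, and Theorem 3.2(i) applies. $\square$

**Theorem 3.3** *Let Assumptions 3.1–3.3 hold, and let Algorithm 1 use strong Wolfe steps. Suppose that either $n=2$, or*

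$$f\in\mathcal C_\nu,\qquad 1\le\nu\le\tfrac32,\qquad \theta<\frac{2\nu}{2\nu+1}.$$

*Then $\sum_k(\|g_k\|+\ell_k)<\infty$, and $x_k$ converges to a stationary point.*

*Proof* In each case Lemma 3.3 applies with some $q<1$; for part (b), note that $\theta<3/4$. Then (8) and (19) give $\sum\ell_k<\infty$, and (13) gives $\sum\gamma_k<\infty$. $\square$

## 4 Worst-case examples

We first prescribe the iterates and gradients, and then fit a function to them. This approach goes back to Powell [17]; see Diao [9] for a recent use. Here the fitted function must also satisfy (7), which we arrange by composing a model function with a change of variables.

We work in $\mathbb R^3$ with coordinates $(\xi,\eta,\zeta)$, and call $\zeta$ the *height*. Adding the squares of further coordinates extends the examples to any $n>3$. Put

$$\varphi=8\pi/15,\qquad z_i=(\sin i\varphi,\ \cos i\varphi-2).$$

This sequence has period $15$, with $z_0=(0,-1)$ and $\|z_i\|\le3$. Direct calculation gives

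$$\begin{aligned}\|z_i-z_{i-1}\|^2&=2.209\ldots,& (z_{i+1}-z_i)^T(z_i-z_{i-1})&=-0.230\ldots,\\ z_1^T(z_2-z_1)&=0.642\ldots,& z_1^T(z_0-z_{-1})&=-1.335\ldots.\end{aligned} \tag{21}$$

**Lemma 4.1** *Let $N\ge15$, and let $J$ be the rotation about the $\zeta$-axis through an angle $\psi\in[0,10^{-6}/\sqrt N]$. Let $U$ be a unit vector within $10^{-5}$ of $(1,0,0)$ or $(-1,0,0)$. There are vectors $V_0,\dots,V_N$ such that, with $W_0=V_0$ and $W_i=V_i-V_{i-1}$:*

*(a) $V_0^TU=0$ and $\|V_0-(0,z_1)\|\le0.01$. For $i\ge1$, $V_i=J^{i-1}(p_i,z_i)$ with $\sqrt i\le p_i\le101\sqrt i$.*

*(b) For $i\ge2$, the first coordinate of $J^{1-i}W_i$ has modulus at most $0.05$, and the other two form a vector within $10^{-3}$ of $z_i-z_{i-1}$.*

*(c) $1\le\|W_i\|\le101$ for all $i$, and for $i\ge1$*

$$W_i^TV_{i-1}=0,\qquad -0.2\|W_{i-1}\|^2<W_i^TW_{i-1}\le0. \tag{22}$$

*Proof* Take $V_1=(100,z_1)$, $W_1=(U^TV_1)U$ and $V_0=V_1-W_1$. The claims for $i=0,1$ follow directly.

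For $i\ge2$, write $J^{-1}(p_{i-1},z_{i-1})=(p',z')$ and define

$$p_i=p'-\frac{(z_i-z')^Tz'}{p'}.$$

Then $J^{1-i}W_i=(p_i-p',z_i-z')$ is orthogonal to $(p',z')$, which means that $W_i^TV_{i-1}=0$.

Assume inductively that $p_{i-1}\ge99$ and $\|V_{i-1}\|\le101\sqrt N$. Then $(p',z')$ is within $10^{-3}$ of $(p_{i-1},z_{i-1})$. Hence $|p_i-p'|\le1.5\cdot3.01/98<0.05$. This proves (b), and shows that $p_i>0$ and $2\le\|W_i\|^2\le3$. From $\|V_i\|^2=\|V_1\|^2+\sum_{j=2}^i\|W_j\|^2$ we get

$$9991+2(i-1)\le p_i^2\le\|V_i\|^2\le10009+3(i-1).$$

This closes the induction and proves (a).

For $i\ge3$, (b) and (21) give $W_i^TW_{i-1}\in(-0.25,-0.2)$, whereas $0.2\|W_{i-1}\|^2\ge0.4$. Finally, $W_2^TV_1=0$ gives $W_2^TW_1=-W_2^TW_0\in(-0.7,-0.6)$. Thus (22) holds. $\square$

These vectors generate PKT steps as follows. Let $m>2$, $h>0$ and $t_i>0$, and put

$$P_{i+1}=P_i+t_iV_i,\qquad \tau=(h/2)^{m-1},\qquad G_i=-\tau W_i/\|W_i\|^2. \tag{23}$$

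Suppose that $g(P_i)=G_i$ and that the algorithm restarts at $P_0$, where it has $v=V_0/\tau$. By (22), test (5) fails at each later $P_i$, and the second line of (4) applies. If $v=V_{i-1}/\tau$ at $P_{i-1}$, then $G_i^TV_{i-1}=0$ gives $\rho=1$ in (12). So $v=V_i/\tau$ at $P_i$.

The step from $P_i$ therefore satisfies (1) and (2), for all $0<\delta<\sigma<1$, provided that

$$g(P_{i+1})^TV_i=0,\qquad f(P_i)-f(P_{i+1})\ge\tau t_i. \tag{24}$$

If both heights lie in $[h/2,h]$ and the last coordinate of $V_i$ is at most $-1/2$, then

$$\zeta(P_i)^m-\zeta(P_{i+1})^m\ge m\tau t_i/2\ge\tau t_i. \tag{25}$$

The vectors of Lemma 4.1 have last coordinate in $[-3,-1]$.

We use two model functions, each equal to $\zeta^m$ on an open set $\Omega$.

**Model A.** Here $\nu=1$, $m>2$, $\Omega=\{|\xi|<4,\ |\eta|<4,\ 0<\zeta<1\}$ and

$$F=|\zeta|^m+(|\xi|-4)_+^m+(|\eta|-4)_+^m.$$

**Model B.** Here $\nu\ge1$, $m=2\nu+1$, $\Omega=\{1<|\xi|<4,\ |\eta|<1,\ 0<\zeta<1\}$ and

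$$F=|\zeta|^m+(|\xi|-4)_+^m+(|\eta|-1)_+^m+\chi(\xi)\eta,\qquad \chi(\xi)=(1-\xi^2)_+^{m-1}.$$

**Lemma 4.2** *In both models, $F$ is coercive, belongs to $\mathcal C_\nu$, and satisfies (7) with $\theta=1-1/m$ at every stationary point.*

*Proof* The first two claims follow from the formulas. Inequality (7) is preserved by sums of functions of separate variables, which settles Model A. In Model B it remains to treat $H(\xi,\eta)=F-|\zeta|^m$.

The only stationary point of $H$ with $|\xi|<1$ has $\xi=0$ and $\eta<-1$. The Hessian there is positive definite, so (7) holds. At all other stationary points we have $1\le|\xi|\le4$, $|\eta|\le1$ and $H=0$.

Where $|\xi|\ge1$, the function $H$ is separable and (7) follows as before. We are left with points near $(\pm1,\bar\eta)$, $|\bar\eta|\le1$, at which $t=1-\xi^2>0$. There $|\partial_\xi H|\ge t^{m-2}|\eta|$.

If $|\bar\eta|<1$, then $\partial_\eta H=t^{m-1}$ and

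$$|H|^\theta=(t^{m-2}|\eta|)^\theta(t^{m-1})^{1-\theta}\le\|\nabla H\|.$$

If $|\bar\eta|=1$, we may assume that $1/2\le|\eta|\le2$. Then $t^{m-2}\le2\|\nabla H\|$ and $(|\eta|-1)_+^{m-1}\le|\partial_\eta H|+t^{m-1}\le3\|\nabla H\|$. Hence

$$|H|^\theta\le2t^{m-2}+(|\eta|-1)_+^{m-1}\le7\|\nabla H\|. \qquad\square$$

**Lemma 4.3** *In either model, let $B_k\subset\Omega$ be disjoint closed balls. Let their centres $Q_k$ have heights $\zeta_k\to0$, and let their radii satisfy $r_k\le\zeta_k/2$ and $\zeta_k^{m-1}\le Cr_k^\nu$. Let $G_k$ be vectors with $c\zeta_k^{m-1}\le\|G_k\|\le C\zeta_k^{m-1}$.*

*Then there is a coercive $f\in\mathcal C_\nu$ that equals $F$ outside the balls and satisfies*

$$f(Q_k)=\zeta_k^m,\qquad \nabla f(Q_k)=G_k.$$

*Moreover, $f$ satisfies (7) with $\theta=1-1/m$ at every stationary point.*

*Proof* A rotation and a positive scaling take $\nabla F(Q_k)$ to $G_k$. So there is a bounded sequence of matrices $A_k$, each a multiple of $I$ plus a skew-symmetric matrix, with $(e^{A_k})^T\nabla F(Q_k)=G_k$.

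Fix a smooth cutoff $b$ that equals one near the origin and has compact support in the open unit ball. Let $\Psi_k$ be the time-one flow of the field $w\mapsto b(w)A_kw$. It is a diffeomorphism of the unit ball that equals the identity near the boundary, with $\Psi_k(0)=0$ and $D\Psi_k(0)=e^{A_k}$. Its derivatives of each order, and $(D\Psi_k)^{-1}$, are bounded uniformly in $k$. Define

$$f(x)=F\big(Q_k+r_k\Psi_k((x-Q_k)/r_k)\big)\qquad\text{for }x\in B_k,$$

and $f=F$ elsewhere. This function is coercive and has the required values and gradients at the centres.

Let $\phi_k$ equal $f-F$ on $B_k$ and zero elsewhere. It is smooth. On $B_k$ we have $\|D^iF\|\le C_i\zeta_k^{m-1}r_k^{1-i}$ for $i\ge1$. The chain rule, together with the mean value theorem for $i=0$, gives

$$\|D^i\phi_k\|\le C_i\zeta_k^{m-1}r_k^{1-i}\le C_i'r_k^{\nu+1-i},\qquad i\ge0.$$

Write $\nu=j+\mu$ as in Sect. 3. The supports are disjoint and $r_k\to0$, so $\sum\phi_k$ converges uniformly together with its derivatives up to order $j+1$. Also,

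$$\|D^{j+1}\phi_k(x)-D^{j+1}\phi_k(x')\|\le C\min\{r_k^\mu,\ r_k^{\mu-1}\|x-x'\|\}\le C\|x-x'\|^\mu.$$

For given $x,x'$, at most two indices $k$ contribute. Hence $f\in\mathcal C_\nu$, and $\nabla f=\nabla F$ outside the balls.

Inside the balls, $\|\nabla F\|=mF^\theta$ and the bound on $(D\Psi_k)^{-1}$ give $\|\nabla f\|\ge cf^\theta>0$, uniformly in $k$. So $f$ and $F$ have the same stationary points. At those with $F=0$, this inequality and Lemma 4.2 give (7). Near the one remaining stationary point of Model B we have $f=F$. $\square$

The functions given by Lemma 4.3 satisfy Assumptions 3.1–3.3 for every starting point.

Both runs below consist of stages, each beginning with a restart. We put $\kappa=10^{-7}$ and take the initial height $h_0$ sufficiently small, depending only on $m$. The notation $A\asymp B$ means that $A/B$ lies between two positive constants.

**Theorem 4.1** *For every $\theta\in(1/2,1)$ there are a function on $\mathbb R^3$ satisfying Assumptions 3.1–3.3 and a run of Algorithm 1 such that*

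$$e_k\asymp k^{-1/(4\theta-2)},\qquad \|g_k\|\asymp\ell_k\asymp k^{-\theta/(4\theta-2)}.$$

*If $\theta<2/3$, then also $\|x_k-x^*\|\asymp k^{-(2-3\theta)/(4\theta-2)}$. The steps satisfy the strong Wolfe conditions for all $0<\delta<\sigma<1$.*

*Proof* Use Model A with $m=1/(1-\theta)$.

*The stages.* A stage starts at a point $P_0$ of height $h$, with an incoming unit direction $U$. Its vectors are written in a frame rotated through an angle $\omega$ about the $\zeta$-axis. The first stage has $P_0=(0,-1,h_0)$, $\omega=0$ and $U=(1,0,0)$.

Let $N$ be the least multiple of $15$ with $N\ge h^{4-2m}$, and put $\psi=\kappa h^{m-1}$. For small $h$ we have $\kappa h\le\psi\sqrt N\le2\kappa h$. Apply Lemma 4.1 and (23) with

$$t_0=\psi,\qquad t_i=\psi/p_i\quad(1\le i\le N).$$

Then $\kappa h/101\le\sum t_i\le6\kappa h$. So the height $h'$ of $P_{N+1}$ satisfies

$$h/2\le h'\le(1-\kappa/101)h. \tag{26}$$

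The next stage starts at $P_{N+1}$, with frame angle $\omega+(N-1)\psi$ and $U=V_N/\|V_N\|$. In that frame $V_N=(p_N,0,-1)$, so $U$ is admissible in Lemma 4.1 for small $h$.

Mark the data of the next stage by primes. Then $V_N^TG_0'=0$. Lemma 4.1 and the last value in (21) give $|W_N^TW_0'|\ge1$ and $\|W_N\|^2\le3$. Hence

$$\frac{|G_N^TG_0'|}{\|G_0'\|^2}=\frac{\tau\,|W_N^TW_0'|}{\tau'\|W_N\|^2}\ge\frac13,$$

so the next stage does begin with a restart.

*The points lie in $\Omega$.* Put $\omega_i=\omega+(i-1)\psi$ and $K(\omega)=(\sin\omega,-\cos\omega)$. For $i\ge1$, the horizontal part of step $i$ is

$$\psi(\cos\omega_i,\sin\omega_i)+O(t_i)=K(\omega_i+\psi)-K(\omega_i)+O(\psi^2+t_i).$$

The errors in one stage, including step $0$ and the change of frame, total $O(h)$. By (26), they total $O(h_0)$ over the whole run. So the horizontal projections of all points are within $O(h_0)$ of the unit circle.

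*The points are separated.* Let $0\le i<j\le N+1$. If $i=0$ or $j-i\ge\sqrt N$, the heights of $P_i$ and $P_j$ differ by at least $\psi/101$. Otherwise the angles $\omega_i,\dots,\omega_{j-1}$ differ by at most $10^{-6}$. Each step between the two points then has component at least $\psi/2$ along $(\cos\omega_i,\sin\omega_i,0)$.

Points after $P_{N+1}$ lie below it by at least $\psi'\ge2^{1-m}\psi$. Thus the balls of radius $2^{-m}\psi/303$ about $P_0,\dots,P_N$, taken over all stages, are disjoint.

Lemma 4.3 now supplies $f$ with the gradients (23). By (22), (25) and $V_N^TG_0'=0$, conditions (24) hold at every step. So the points form a run of Algorithm 1.

*The rates.* By (26) and the choice of $N$, the height of $x_k$ is $\asymp k^{-1/(2m-4)}$. Within a stage, $e_k\asymp h^m$ and $\gamma_k\asymp\ell_k\asymp h^{m-1}$. Since $4\theta-2=(2m-4)/m$, the first claims follow.

If $\theta<2/3$, then $m<3$. The total rotation is $O(h_0^{3-m})$, which is small. Every step with $i\ge1$ then increases $\xi$ by at least $\psi/2$, while step $0$ has length at most $3\psi$. A full stage thus increases $\xi$ by at least $(N/2-3)\psi\ge ch^{3-m}$, and the remainder of a stage never decreases it. This gives the lower bound on $\|x_k-x^*\|$. The upper bound is (17). $\square$

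**Theorem 4.2** *For every $\nu\ge1$ there are a function $f\in\mathcal C_\nu$ on $\mathbb R^3$, satisfying Assumptions 3.1–3.3 with $\theta=2\nu/(2\nu+1)$, and a run of Algorithm 1 such that $x_k$ does not converge and*

$$\limsup_{k\to\infty}\|g_k\|>0.$$

*The steps satisfy the strong Wolfe conditions for all $0<\delta<\sigma<1$.*

*Proof* Use Model B. A stage starts at $P_0=(-3,\eta_0,h)$, with $|\eta_0|\le h^2$ and an incoming direction $U$ within $10^{-5}$ of $(-1,0,0)$. The first stage has $P_0=(-3,0,h_0)$ and $U=(-1,0,0)$. Each stage takes many short steps, and then crosses the strip $|\xi|<1$ in two long steps.

*The short steps.* Let $N$ be the least multiple of $15$ with $\sqrt N\ge100/h$, so that $\sqrt N\le101/h$. Apply Lemma 4.1 with $\psi=0$, and use (23) with

$$t_0=h^2,\qquad t_i=\kappa h^2/p_i\quad(1\le i<N).$$

Put

$$\eta_*=\frac{mh^{m-1}}{p_N\,\chi'(-1/2)}=O(h^m),$$

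which is positive. For small $h$, the $\eta$-coordinate of $P_N$ is within $10^{-4}h$ of $\eta_*$. Since $\sin\varphi>0.9$ and $\sin3\varphi<-0.9$, we can make it equal to $\eta_*$ by increasing $t_1$ or $t_3$ by at most $2\cdot10^{-4}h$.

After this change, $\sum_{i<N}t_i\le10^{-3}h$. The points $P_0,\dots,P_N$ satisfy $|\xi+3|\le1/2$, $|\eta|\le h$ and $0.99h\le\zeta\le h$.

*The first long step.* Follow the ray from $P_N$ in the direction $V_N=(p_N,0,-1)$. Up to $\xi=-1/2$, its height stays in $[0.9h,h)$ and

$$\nabla F^TV_N=p_N\chi'(\xi)\eta_*-m\zeta^{m-1}=m\left(h^{m-1}\frac{\chi'(\xi)}{\chi'(-1/2)}-\zeta^{m-1}\right).$$

This is negative at $\xi=-1$ and positive at $\xi=-1/2$. Let $P_{N+1}=(\xi_*,\eta_*,\zeta_*)$ be a zero between these two values. Then $t_N\ge1/p_N\ge h/101^2$.

At this zero, $\chi'(\xi_*)\ge2^{1-m}\chi'(-1/2)$. Since $\chi'$ is continuous and $\chi'(-1)=0$, it follows that $\chi(\xi_*)\ge c_0$ for some $c_0>0$ depending only on $m$. Furthermore,

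$$\frac{\chi(\xi_*)}{\chi'(\xi_*)}=\frac{1-\xi_*^2}{2(m-1)|\xi_*|}\le\frac38,$$

so that $\chi(\xi_*)\eta_*\le\frac38m\zeta_*^{m-1}/p_N$. Therefore

$$F(P_N)-F(P_{N+1})\ge m\zeta_*^{m-1}t_N-\chi(\xi_*)\eta_*\ge\tfrac58m\zeta_*^{m-1}t_N\ge\tau t_N. \tag{27}$$

*The second long step.* Put

$$G_{N+1}=\nabla F(P_{N+1})=(0,\chi(\xi_*),0)+O(h^2),$$

and define $W_{N+1}=-\tau G_{N+1}/\|G_{N+1}\|^2$ and $V_{N+1}=V_N+W_{N+1}$. Then $W_{N+1}^TV_N=0$ and $\|W_{N+1}\|=O(\tau)$. The $\eta$-coordinate of $W_N$ is $\sin\varphi>0$, so $W_{N+1}^TW_N<0$ for small $h$. Thus (22) and (23) extend to $i=N+1$.

Choose $t_{N+1}$ so that $P_{N+2}=(3,\eta',h')$. Then $t_{N+1}\le4/(p_N-1)\le h/20$, and for small $h$

$$h/2\le h'\le\zeta(P_N)-h/101^2,\qquad |\eta'|=O(h^m)\le h'^2. \tag{28}$$

Since $F(P_{N+1})\ge\zeta_*^m$, inequality (25) gives $F(P_{N+1})-F(P_{N+2})\ge\tau t_{N+1}$.

*The next stage.* The reflection $\xi\mapsto-\xi$ preserves $F$ and $\Omega$. In the reflected coordinates, $P_{N+2}$ and $U=V_{N+1}/\|V_{N+1}\|$ are admissible starting data for small $h$. The first gradient $G_0'$ of the new stage is orthogonal to $V_{N+1}$.

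The $\eta$-coordinate of $W_0'$ exceeds $0.9$. So $|G_{N+1}^TG_0'|\ge c\tau'$, whereas $\|G_0'\|^2\le\tau'^2$. Hence (5) holds for small $h$, and the new stage begins with a restart.

*The function.* All points after $P_0$ lie below it by at least $h^2$. The $\xi$-coordinates of $P_1,\dots,P_N$ increase by at least $\kappa h^2$ at each step. By (28), later stages lie below $P_N$ by at least $h/101^2$, and the heights tend to zero. Thus the balls of radius $r=\kappa h^2/3$ about $P_0,\dots,P_N$, taken over all stages, are disjoint and lie in $\Omega$.

Since $h^{m-1}=h^{2\nu}\asymp r^\nu$, Lemma 4.3 supplies $f\in\mathcal C_\nu$ with the gradients (23) at their centres. Near each $P_{N+1}$ we have $f=F$. The orthogonality relations above, together with (25) and (27), verify (24) at every step.

The resulting run accumulates at both $(3,0,0)$ and $(-3,0,0)$. Each stage contains a gradient of norm at least $c_0$. $\square$

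Taking $\nu=1$ shows that, under the hypotheses of [12], the lower limit in (3) cannot be replaced by a limit.

## 5 Conclusion

We have sharpened the convergence theorem of Kaelo, Mtagulwa and Thuto for their unmodified method. Under their hypotheses, gradients of norm at most $\varepsilon$ eventually recur with gaps $O(1/\varepsilon)$. Under the additional Łojasiewicz inequality, convergence is R-linear for $\theta=1/2$. For $n\ge3$, the rates (16) are the exact worst-case orders for every $\theta\in(1/2,1)$.

For $n\ge3$, strong Wolfe steps and $f\in\mathcal C_\nu$ with $1\le\nu\le3/2$, convergence of the iterates and $\|g_k\|\to0$ are each guaranteed precisely when $\theta<2\nu/(2\nu+1)$.

The examples use particular admissible Wolfe steps, which a given line search routine need not select. For $\nu>3/2$, our results only place the threshold between $3/4$ and $2\nu/(2\nu+1)$. In particular, Theorem 3.2(ii) covers real analytic functions with $\theta\ge3/4$, but we have not decided whether the whole sequence converges for them when $n\ge3$.

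## References

1. Absil, P.-A., Mahony, R., Andrews, B.: Convergence of the iterates of descent methods for analytic cost functions. SIAM J. Optim. **16**, 531–547 (2005)
2. Al-Baali, M.: Descent property and global convergence of the Fletcher–Reeves method with inexact line search. IMA J. Numer. Anal. **5**, 121–124 (1985)
3. Attouch, H., Bolte, J.: On the convergence of the proximal algorithm for nonsmooth functions involving analytic features. Math. Program. **116**, 5–16 (2009)
4. Bolte, J., Sabach, S., Teboulle, M.: Proximal alternating linearized minimization for nonconvex and nonsmooth problems. Math. Program. **146**, 459–494 (2014)
5. Chan–Renous-Legoubin, R., Royer, C.W.: A nonlinear conjugate gradient method with complexity guarantees and its application to nonconvex regression. EURO J. Comput. Optim. **10**, 100044 (2022)
6. Dai, Y.H., Yuan, Y.: Convergence properties of Beale–Powell restart algorithm. Sci. China Ser. A **41**, 1142–1150 (1998)
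7. Dai, Y.H., Yuan, Y.: A nonlinear conjugate gradient method with a strong global convergence property. SIAM J. Optim. **10**, 177–182 (1999)
8. Das Gupta, S., Freund, R.M., Sun, X.A., Taylor, A.: Nonlinear conjugate gradient methods: worst-case convergence rates via computer-assisted analyses. arXiv:2301.01530 (2023)
9. Diao, R.: Counterexamples for BFGS-type methods under arbitrary strong Wolfe constants. arXiv:2609.09686 (2026)
10. Evans, L.C., Gariepy, R.F.: Measure Theory and Fine Properties of Functions. CRC Press, Boca Raton (1992)
11. Jian, J., Han, L., Jiang, X.: A hybrid conjugate gradient method with descent property for unconstrained optimization. Appl. Math. Model. **39**, 1281–1290 (2015)
12. Kaelo, P., Mtagulwa, P., Thuto, M.V.: A globally convergent hybrid conjugate gradient method with strong Wolfe conditions for unconstrained optimization. Math. Sci. **14**, 1–9 (2020)
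13. Łojasiewicz, S.: Une propriété topologique des sous-ensembles analytiques réels. In: Les Équations aux Dérivées Partielles, pp. 87–89. CNRS, Paris (1963)
14. Mohammad, H., Muhammad, M.S., Mohammed, K., Choi, H.: A family of spectral restart conjugate gradient methods with iterative complexity, and their applications to image restoration. arXiv:2612.02940 (2026)
15. Neumaier, A., Kimiaei, M., Azmi, B.: Globally linearly convergent nonlinear conjugate gradients without Wolfe line search. Optimization Online preprint (2022)
16. Powell, M.J.D.: Restart procedures for the conjugate gradient method. Math. Program. **12**, 241–254 (1977)
17. Powell, M.J.D.: Nonconvex minimization calculations and the conjugate gradient method. In: Numerical Analysis, Lecture Notes in Mathematics, vol. 1066, pp. 122–141. Springer, Berlin (1984)
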